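# A Short Proof of Consistency for Multivariate Functional Depth

Claude

*Autonomous unpublished manuscript*

The consistency theorem of Claeskens, Hubert, Slaets and Vakili for volume-weighted multivariate functional depth is revisited. As printed the theorem is false, and a corrected version is proved in three elementary steps. It concerns independent, identically distributed continuous curves on a grid with vanishing mesh, and a multivariate depth that converges uniformly under weak convergence and whose contours at the chosen level have volume zero. The depth with respect to the interpolated sample is strongly consistent uniformly over all curves. The depth computed on the grid alone is strongly consistent uniformly over equicontinuous families. The proof writes the functional depth as an unweighted average over a single set. It needs no weak convergence in function space, no convergence theorem for depth regions and no moments. Examples show why the corrections are needed.

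Keywords: statistical depth, functional data, uniform consistency, discrete observation.

## 1 Introduction

Multivariate functional data consist of $N$ curves with values in $\mathbb R^K$, usually recorded at $T$ time points. A depth function ranks such curves from central to outlying. Fraiman and Muniz (2001) obtained a depth for univariate curves by integrating a cross-sectional depth over time. Claeskens et al. (2012, 2014) extended this to the *multivariate functional depth* (MFD), in which each time point is weighted by the volume of a depth region. Their main asymptotic result, Theorem 3 in the 2012 report whose numbering we follow, asserts for the sample version $\mathrm{MFD}_N$ that

$$\sup_{X\in\mathcal C(U)^K}|\mathrm{MFD}_N(X;\alpha)-\mathrm{MFD}(X;F,\alpha)|\to0\quad\text{a.s., as }N,T\to\infty. \tag{1}$$

Later work, such as Qu et al. (2022), relies on this result.

Statement (1) cannot be proved literally, because it is false. The first term depends only on the values of $X$ on the grid, and the supremum allows $X$ to do anything in between. We therefore prove a corrected statement, for a general depth, in any dimension, and with no relation between $N$ and $T$. There are two corrections. First, the supremum over all curves is retained when both depths are evaluated at the same curve, while (1) itself is retained over equicontinuous families. Second, the depth contours must have *volume* zero, where the original asks for *probability* zero. This volume condition is automatic for all but countably many levels $\alpha$.

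The argument of Claeskens et al. interpolates the data, invokes weak convergence in $\mathcal C(U)^K$, applies the theorem of Zuo and Serfling (2000b) on convergence of depth regions, and passes to the limit in the weights. Nagy, Gijbels, Omelka and Hlubinka (2016) develop the measurability and consistency theory of integrated depths. The closest earlier work is Nagy, Gijbels and Hlubinka (2016). They prove a weak convergence theorem for the empirical measure of discretely observed curves and deduce the consistency of several functional depths. Nagy and Ferraty (2019) treat noisy and discontinuous curves. We claim no priority for consistency after linear interpolation. The full texts of these three papers were not available to us, so our comparison with them concerns the method and not individual statements.

Our contribution is a more elementary route. We work only with distributions on $\mathbb R^K$, and the only probabilistic limit theorem we use is the strong law for relative frequencies. The weights are not studied at all: weighting by the volumes of depth regions amounts to averaging over the set that these regions sweep out in time, and one inequality compares two such averages.

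Section 2 gives the definitions and the theorem, first for a general depth and then for halfspace depth. Section 3 contains the counterexamples and Section 4 a short discussion. The proofs of the results in Section 2 are in the Appendix.

## 2 Definition and consistency of multivariate functional depth

### 2.1 Notation

Let $U$ be a compact interval and $\mathcal Y$ a process with paths in $\mathcal C(U)^K$, the space of continuous maps from $U$ to $\mathbb R^K$. The distribution of $\mathcal Y(t)$ is $F_t$, and $F=(F_t)_{t\in U}$. We write vol for Lebesgue measure on $\mathbb R^K$ and $\lambda$ for Lebesgue measure on $U\times\mathbb R^K$.

A depth assigns a number $D(x;G)\in[0,1]$ to a point $x$ and a distribution $G$ on $\mathbb R^K$. Its regions are $D_\alpha(G)=\{x:D(x;G)\ge\alpha\}$. Of the properties in Zuo and Serfling (2000a) we assume only that $D$ is invariant under a common translation of $x$ and $G$, and that $D(x;G)\to0$ as $\|x\|\to\infty$. For the integrals below to make sense, $D(x;F_t)$ is taken to be Borel in $(t,x)$, and the depth with respect to an empirical distribution to be jointly Borel in $x$ and the data.

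### 2.2 Population definition

**Definition 1** (Claeskens et al., 2012). *Let $\alpha\in(0,1]$ satisfy $0<\int_U\mathrm{vol}\,D_\alpha(F_t)\,dt<\infty$. For a Borel curve $X:U\to\mathbb R^K$,*

$$\mathrm{MFD}(X;F,\alpha)=\frac{\int_U D(X(t);F_t)\,\mathrm{vol}\,D_\alpha(F_t)\,dt}{\int_U\mathrm{vol}\,D_\alpha(F_t)\,dt}.$$

The depth regions sweep out the *tube* $S=\{(t,x):D(x;F_t)\ge\alpha\}$. By Fubini's theorem,

$$\mathrm{MFD}(X;F,\alpha)=\frac1{\lambda(S)}\int_S D(X(t);F_t)\,d\lambda(t,x). \tag{2}$$

### 2.3 Finite sample definition

#### 2.3.1 A general depth as building block

Curves $Y_1,\dots,Y_N$ are observed at $t_1<\dots<t_T$, where $U=[t_1,t_T]$. Put $t_0=t_1$ and $t_{T+1}=t_T$, and let $F_{t_j,N}$ be the empirical distribution of $Y_1(t_j),\dots,Y_N(t_j)$.

**Definition 2** (Claeskens et al., 2012). *With $v_j=(t_{j+1}-t_{j-1})\,\mathrm{vol}\,D_\alpha(F_{t_j,N})$,*

$$\mathrm{MFD}_N(X;\alpha)=\sum_{j=1}^T v_j\,D(X(t_j);F_{t_j,N})\Big/\sum_{j=1}^T v_j .$$

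Let $\tau(t)$ be the grid point nearest to $t$, with ties broken to the left. We extend the data to $U$ either by *step interpolation*, $\widetilde Y_n=Y_n\circ\tau$, or by *linear interpolation* between consecutive observations. Let $\widetilde F_t$ be the empirical distribution of $\widetilde Y_1(t),\dots,\widetilde Y_N(t)$, and define $\mathrm{MFD}(X;\widetilde F,\alpha)$ by the formula of Definition 1. A sample depth whose denominator is zero or infinite is set to 0.

The set $\{t:\tau(t)=t_j\}$ has length $(t_{j+1}-t_{j-1})/2$. Hence, for step interpolation,

$$\mathrm{MFD}_N(X;\alpha)=\mathrm{MFD}(X\circ\tau;\widetilde F,\alpha). \tag{3}$$

**Theorem 1.** *(Consistency) Let $Y_1,Y_2,\dots$ be independent copies of $\mathcal Y$, observed on grids whose mesh tends to zero, as in (A.1) and (A.2). Let $D$ be as in Section 2.1 and $\alpha$ as in Definition 1. Suppose that*

*(i) for every $t\in U$, $\sup_x|D(x;G_m)-D(x;F_t)|\to0$ whenever $G_m\to F_t$ weakly;*

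*(ii) $\mathrm{vol}\{x:D(x;F_t)=\alpha\}=0$ for almost every $t\in U$.*

*Then, with probability one, the following hold as $N,T\to\infty$ at arbitrary relative rates.*

*(a) For step and for linear interpolation, with the supremum over all Borel curves,*

$$\sup_X|\mathrm{MFD}(X;\widetilde F,\alpha)-\mathrm{MFD}(X;F,\alpha)|\to0 .$$

*(b) For the sample depth of Definition 2,*

$$\sup_{X\in\mathcal C(U)^K}|\mathrm{MFD}_N(X;\alpha)-\mathrm{MFD}(X\circ\tau;F,\alpha)|\to0 .$$

*(c) For every equicontinuous family $\mathcal E\subset\mathcal C(U)^K$, bounded or not,*

$$\sup_{X\in\mathcal E}|\mathrm{MFD}_N(X;\alpha)-\mathrm{MFD}(X;F,\alpha)|\to0 .$$

Condition (i) is condition (i) of Claeskens et al., with their "$F_N\to F$" understood as weak convergence. This is how their proof uses it. Their assumptions of a finite mean, absolute continuity and a unique deepest point are not needed in addition.

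Remark. The sets $\{(t,x):D(x;F_t)=\alpha\}$ are disjoint for different $\alpha$, and $\lambda$ is $\sigma$-finite. So (ii) fails for at most countably many $\alpha$.

Remark. Part (b) determines exactly how much of (1) survives. Under the assumptions of the theorem, (1) holds over a family of curves if and only if the nonrandom quantity $|\mathrm{MFD}(X\circ\tau;F,\alpha)-\mathrm{MFD}(X;F,\alpha)|$ tends to zero uniformly over that family.

#### 2.3.2 Halfspace depth as building block

The halfspace depth of Tukey (1975) is $\mathrm{HD}(x;G)=\inf_{\|u\|=1}G\{z:u'z\ge u'x\}$.

**Corollary 1.** *Assume (A.1) and (A.2), let $D=\mathrm{HD}$, and let every $F_t$ be absolutely continuous. Then (a)–(c) hold for all but countably many of the levels $\alpha$ allowed by Definition 1. They hold for each of these levels if, in addition, $F_t$ has connected support for almost every $t$.*

## 3 Examples

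Besides continuous paths and a regular design, Claeskens et al. assume a finite mean, absolute continuity (which we read as a condition on the $F_t$), a unique deepest point at each time, and continuity of $t\mapsto F_t(B)$ for every Borel set $B$. Example 1 applies to every process. Examples 2–4 satisfy these assumptions, with $K=1$, $U=[0,1]$ and equidistant grids.

**Example 1. Statement (1) always fails.** Fix a continuous curve $X$ and a unit vector $e$, and put $X_r(t)=X(t)+r|t-\tau(t)|e$. This curve is continuous and agrees with $X$ on the grid, so $\mathrm{MFD}_N(X_r;\alpha)=\mathrm{MFD}_N(X;\alpha)$. As $r\to\infty$, vanishing at infinity and dominated convergence give $\mathrm{MFD}(X_r;F,\alpha)\to0$. For every sample and every grid, the supremum in (1) is therefore at least $\frac12\sup_X\mathrm{MFD}(X;F,\alpha)$.

This bound is positive. Indeed, integrating the depth of the constant curve $x$ over $x\in\mathbb R^K$ gives at least $\alpha\int_U\{\mathrm{vol}\,D_\alpha(F_t)\}^2dt/\lambda(S)>0$.

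**Example 2. The original interpolation cannot be used in (a).** Formula (4) of Claeskens et al. sends all curves through a sample mean at the midpoint of each grid interval. Let $\mathcal Y(t)\equiv Z$ with $Z$ uniform on $(-1,1)$, and take $D=\mathrm{HD}$, $\alpha=1/4$ and $X\equiv1/2$. The population depth of $X$ is $1/4$.

The interpolated data are $\bar Z+\rho(Z_n-\bar Z)$, where $\rho$ runs linearly between 0 and 1 on each half interval. The weight is proportional to $\rho$. With $G_N$ the empirical distribution of the $Z_n$, the depth of $X$ with respect to these curves is

$$\int_0^1 2\rho\,\mathrm{HD}\big(\bar Z+(\tfrac12-\bar Z)/\rho;\,G_N\big)\,d\rho\ \to\ \int_{1/2}^1(\rho-\tfrac12)\,d\rho=\tfrac18\quad\text{a.s.}$$

**Example 3. Contours of probability zero do not suffice.** Let $Z$ be uniform on $(0,1)$ and $\mathcal Y(t)=Z+t\,\mathbf 1\{Z>3/4\}$. Take $D=\mathrm{HD}$ and $\alpha=1/4$. Condition (i) holds by the proof of Corollary 1. The contour $\{1/4\}\cup[3/4,3/4+t]$ has $F_t$-probability zero, and $D_\alpha(F_t)=[1/4,3/4+t]$. For $X(t)=t/2$,

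$$\mathrm{MFD}(X;F,\alpha)=\int_0^1\tfrac t2\big(\tfrac12+t\big)\,dt=\tfrac7{24}.$$

A nondegenerate centered random walk is almost surely negative infinitely often. So for infinitely many $N$, fewer than $N/4$ of $Z_1,\dots,Z_N$ exceed $3/4$. For these $N$ all sample regions lie to the left of $3/4$. Step 2 in the Appendix, which does not use (ii), then shows that their lengths tend to $1/2$ uniformly in time. Along these $N$, with $T\to\infty$, we obtain $\mathrm{MFD}_N(X;\alpha)\to\int_0^1(t/2)\,dt=6/24$. Thus consistency fails at a single straight line.

**Example 4. Condition (i) cannot be limited to samples from a fixed $F_t$.** Take $\alpha=1/2$ and the Mahalanobis depth $\{1+(x-\mu)^2/\sigma^2\}^{-1}$. It is uniformly strongly consistent for samples from any distribution with finite positive variance. Its regions have length $2\sigma$, and (ii) holds.

Choose continuous functions $h_m$, $m\ge1$, with disjoint supports of length at most $2^{-m}$ and with $0\le h_m\le h_m(1/m)=(3/2)^m$. Let $\mathcal Y=Z(1+h_M)$, where $Z$ is standard normal and, independently, $P(M=m)=2^{-m}$. The standard deviation $\sigma_t\le1+\sum_mh_m(t)$ is finite and integrable, while $\sigma_{1/m}^2\ge(9/8)^m$.

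Let $X\equiv1$, $T=m+1\ge3$ and $\Delta_j=(t_{j+1}-t_{j-1})/2$. Since $t_2=\Delta_2=1/m$, almost surely

$$1-\lim_{N\to\infty}\mathrm{MFD}_N(X;\alpha)=\frac{\sum_j\Delta_j\,\sigma_{t_j}/(1+\sigma_{t_j}^2)}{\sum_j\Delta_j\,\sigma_{t_j}}\le\frac m{2\sigma_{1/m}} .$$

The right-hand side tends to zero as $m\to\infty$, although $\mathrm{MFD}(X;F,\alpha)<1$.

## 4 Discussion

The proof rests on the deterministic inequality (7) below. If the cross-sectional depths are known up to a uniform error $\varepsilon\le\alpha/2$, then the functional depth is known up to $\varepsilon$ plus the relative volume of the shell where the depth is within $\varepsilon$ of $\alpha$. This also explains why volume, and not probability, appears in condition (ii).

Several ingredients are classical. Step 1 is the countable-class argument of Varadarajan (1958), localized in time. Bounding a supremum over curves by cross-sectional errors is standard for integrated depths and is also done by Claeskens et al. The inclusion between level sets in Step 3 is the one behind Theorem 4.1 of Zuo and Serfling (2000b). Dyckerhoff (2016) studies it in detail and discusses the failure of regions to converge at a plateau of the depth, which drives Example 3. The facts used for Corollary 1 are also known; uniformity over halfspaces goes back to Ranga Rao (1962). What we need from these sources is proved below.

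## A Appendix

### A.1 Assumptions

(A.1) The curves $Y_1,Y_2,\dots$ are independent copies of a process $\mathcal Y$ with continuous paths on the compact interval $U$.

(A.2) For each $T$ the grid contains the endpoints of $U$, and $\max_j(t_{j+1}-t_j)\to0$ as $T\to\infty$.

The grids of Claeskens et al. consist of equally spaced quantiles of a design density $f$ that is bounded away from zero on $U$. Their mesh is at most $1/\{(T-1)\inf_U f\}$, so they satisfy (A.2).

### A.2 Proofs of Section 2

We use two textbook facts on weak convergence in Euclidean space. The portmanteau criterion says that $G_m\to G$ weakly if and only if $\liminf G_m(O)\ge G(O)$ for all open $O$. Slutsky's lemma says that if $Z_m\to Z$ in distribution, $h_m\to0$ and $u_m\to u$, then $Z_m-h_m\to Z$ and $u_m'Z_m\to u'Z$ in distribution.

**Proof of Theorem 1**

*Proof.* Write $d(t,x)=D(x;F_t)$ and $\tilde d(t,x)=D(x;\widetilde F_t)$. If $s\to t$, then $F_s\to F_t$ weakly because the paths are continuous. So (i) gives

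$$\sup_x|d(s,x)-d(t,x)|\to0\quad\text{as }s\to t. \tag{4}$$

*Step 1. With probability one, for every $t\in U$, $\widetilde F_s\to F_t$ weakly as $N,T\to\infty$ and $s\to t$.*

Let $I=U\cap[a,b]$ with $a,b$ rational, and let $\mathcal B$ be a finite family of open balls with rational centers and radii. Let $A(I,\mathcal B)$ be the set of continuous curves that map all of $I$ into a single ball of $\mathcal B$. These sets are open, and there are countably many of them. By the strong law, outside one null set the proportion of $Y_1,\dots,Y_N$ in each of them converges to its probability. Fix an outcome outside this null set. The rest of the proof is deterministic.

Let $O\subset\mathbb R^K$ be open, let $a<t<b$, and let the balls of $\mathcal B$ lie in $O$. Eventually a grid interval containing $s$ lies in $I$. Since balls are convex, $Y_n\in A(I,\mathcal B)$ then implies $\widetilde Y_n(s)\in O$, for either interpolation. Hence

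$$\liminf\widetilde F_s(O)\ge P\{\mathcal Y\in A(I,\mathcal B)\}.$$

Let $I$ shrink to $\{t\}$ while $\mathcal B$ increases through all rational balls contained in $O$. By continuity of the paths, the events on the right increase to $\{\mathcal Y(t)\in O\}$. Thus $\liminf\widetilde F_s(O)\ge F_t(O)$, as required.

*Step 2. As $N,T\to\infty$ and $\eta\to0$, with $\eta\ge0$,*

$$\varepsilon:=\sup\big\{|\tilde d(t,x+h)-d(t,x)|:\ t\in U,\ x\in\mathbb R^K,\ \|h\|\le\eta\big\}\to0. \tag{5}$$

Otherwise there are sequences $N_m,T_m\to\infty$, $h_m\to0$ and $s_m\in U$ along which $\sup_x|\tilde d(s_m,x+h_m)-d(s_m,x)|$ stays above a positive constant. By compactness we may assume $s_m\to t$. Translation invariance gives $\tilde d(s_m,x+h_m)=D(x;G_m)$, where $G_m$ is $\widetilde F_{s_m}$ shifted by $-h_m$. By Step 1 and Slutsky's lemma, $G_m\to F_t$ weakly. By (i) and (4), both $D(\cdot\,;G_m)$ and $d(s_m,\cdot)$ converge uniformly to $d(t,\cdot)$, a contradiction.

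*Step 3. Comparison of the tubes $S=\{d\ge\alpha\}$ and $\widetilde S=\{\tilde d\ge\alpha\}$.*

The set $\{d\ge\alpha/2\}$ is bounded. If not, it contains points $(s_m,x_m)$ with $s_m\to t$ and $\|x_m\|\to\infty$. Then (4) gives $\liminf d(t,x_m)\ge\alpha/2$, which contradicts vanishing at infinity.

Suppose $\varepsilon\le\alpha/2$. Then both tubes lie in this bounded set, and their symmetric difference satisfies

$$S\,\triangle\,\widetilde S\subset\{|d-\alpha|\le\varepsilon\}\subset\{d\ge\alpha/2\}. \tag{6}$$

Take Borel curves $X$ and $X^*$ with $\sup_t\|X^*(t)-X(t)\|\le\eta$. Put $c=\mathrm{MFD}(X^*;\widetilde F,\alpha)$ and $g(t,x)=\tilde d(t,X^*(t))-c$. Then $|g|\le1$. Moreover $\int_{\widetilde S}g\,d\lambda=0$, by (2) applied to $\widetilde F$, or trivially if $\lambda(\widetilde S)=0$. Therefore

$$\Big|\int_Sg\,d\lambda\Big|=\Big|\int_Sg\,d\lambda-\int_{\widetilde S}g\,d\lambda\Big|\le\lambda(S\,\triangle\,\widetilde S).$$

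By (2) and the definition of $\varepsilon$, the average of $g$ over $S$ is within $\varepsilon$ of $\mathrm{MFD}(X;F,\alpha)-c$. Together with (6) this gives

$$|\mathrm{MFD}(X^*;\widetilde F,\alpha)-\mathrm{MFD}(X;F,\alpha)|\le\varepsilon+\frac{\lambda\{|d-\alpha|\le\varepsilon\}}{\lambda(S)}. \tag{7}$$

The right-hand side does not depend on the curves. As $\varepsilon\downarrow0$, the bounded sets $\{|d-\alpha|\le\varepsilon\}$ decrease to $\{d=\alpha\}$, which is $\lambda$-null by (ii). So by (5) the right-hand side tends to zero.

Part (a) is the case $X^*=X$, $\eta=0$. Part (b) is (a) at the curve $X\circ\tau$, by (3). For (c), use (3) and take $X^*=X\circ\tau$ and $\eta=\sup_{X\in\mathcal E}\sup_t\|X(\tau(t))-X(t)\|$, which tends to zero by equicontinuity and (A.2). $\square$

**Proof of Corollary 1**

*Proof.* Halfspace depth is translation invariant, and it vanishes at infinity since $\mathrm{HD}(x;G)\le G\{z:\|z\|\ge\|x\|\}$. As an infimum of upper semicontinuous functions, it is Borel in $(t,x)$ and, for samples, in $x$ and the data. By Theorem 1 and the first remark after it, it remains to check (i), and to check (ii) when the support is connected. Let $Z\sim F_t$.

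(i) Let $Z_m\to Z$ in distribution. It suffices to show that $\sup_{y\in\mathbb R}|P(u'Z_m\ge y)-P(u'Z\ge y)|\to0$ uniformly over unit vectors $u$. If this fails, the supremum stays above a positive constant along a subsequence with directions $u_m\to u$. Both $u_m'Z_m$ and $u_m'Z$ converge in distribution to $u'Z$, whose distribution function is continuous. Weak convergence to a continuous distribution function on $\mathbb R$ is uniform (Pólya's theorem), which gives a contradiction.

(ii) The region $D_\alpha(F_t)$ is an intersection of halfspaces or is empty. It is thus convex, and its boundary has volume zero. Suppose that an interior point $x$ has depth exactly $\alpha$. Hyperplanes have probability zero, so $\alpha\le1/2$, and $u\mapsto P(u'Z\ge u'x)$ is continuous and attains its infimum $\alpha$ at some unit vector $u$. For small $r>0$ the point $x+ru$ lies in the region, so $P(u'Z\ge u'x+r)\ge\alpha$. The slab $\{z:u'x<u'z<u'x+r\}$ then has probability zero, while its two sides have probabilities $\alpha$ and $1-\alpha$. This contradicts connectedness of the support. Hence the contour lies in the boundary of the region and has volume zero. $\square$

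## References

Claeskens, G., Hubert, M., Slaets, L., and Vakili, K. (2012). Multivariate functional halfspace depth. Report KBI 1229, KU Leuven.

Claeskens, G., Hubert, M., Slaets, L., and Vakili, K. (2014). Multivariate functional halfspace depth. *Journal of the American Statistical Association*, 109:411–423.

Dyckerhoff, R. (2016). Convergence of depths and depth-trimmed regions. arXiv:1611.08721.

Fraiman, R. and Muniz, G. (2001). Trimmed means for functional data. *Test*, 10:419–440.

Nagy, S. and Ferraty, F. (2019). Data depth for measurable noisy random functions. *Journal of Multivariate Analysis*, 170:95–114.

Nagy, S., Gijbels, I., and Hlubinka, D. (2016). Weak convergence of discretely observed functional data with applications. *Journal of Multivariate Analysis*, 146:46–62.

Nagy, S., Gijbels, I., Omelka, M., and Hlubinka, D. (2016). Integrated depth for functional data: statistical properties and consistency. *ESAIM: Probability and Statistics*, 20:95–130.

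Qu, Z., Dai, W., and Genton, M. G. (2022). Global depths for irregularly observed multivariate functional data. arXiv:2211.15125.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *The Annals of Mathematical Statistics*, 33:659–680.

Tukey, J. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, volume 2, pages 523–531, Vancouver.

Varadarajan, V. S. (1958). On the convergence of sample probability distributions. *Sankhyā*, 19:23–26.

Zuo, Y. and Serfling, R. (2000a). General notions of statistical depth function. *The Annals of Statistics*, 28:461–482.

Zuo, Y. and Serfling, R. (2000b). Structural properties and convergence results for contours of sample statistical depth functions. *The Annals of Statistics*, 28:483–499.
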